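\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\epsilon}
\newcommand{\om}{\omega}
\newcommand{\pa}{\partial}
\newcommand{\A}{\tilde{A}^{\alpha}}
\newcommand{\Ob}{\overline{\Omega}}

\title{A short proof of the symmetry formula for the spectral fractional Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let\footnote{Key words: spectral fractional Laplacian, heat semigroup, integration by parts, structural damping.} \footnote{MSC numbers: 35R11, 47D07, 26A33.} $A$ be the positive Dirichlet Laplacian of a bounded domain $\Omega\subset\bR^N$, and let $\A$ be the Song--Vondra\v{c}ek extension of $A^\al$ to functions with non-zero boundary values. For $C^2$ domains and $0<\al<1/2$, Avdonin and Edward proved the symmetry formula
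$$\int_\Omega \A u\; w=\int_\Omega u\;A^\al w$$
for sufficiently regular $u$ and $w$, with $w$ vanishing on the boundary, together with integrability and weighted continuity of $\A u$. We deduce their theorem from one elementary inequality for a cutoff function. The proof needs no Gaussian or boundary estimate of the heat kernel, and it applies to bounded Lipschitz domains, $u\in C^1(\Ob)$ and $w\in H^1_0(\Omega)$. An appendix extends the formula to $0<\al<1$ for $C^2$ domains, $u\in C^2(\Ob)$ and smoother $w$.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\bR^N$ be a bounded Lipschitz domain, and set $\delta(x)=\mathrm{dist}(x,\pa\Omega)$. Let $A=-\Delta$ be the self-adjoint operator on $L^2(\Omega)$ with form domain $H^1_0(\Omega)$. When the boundary is $C^2$, its operator domain is $H^2(\Omega)\cap H^1_0(\Omega)$. We write $X^p$ for the domain of $A^{p/2}$, so that $X^1=H^1_0(\Omega)$.

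The formula studied here comes from the structurally damped plate equation
$$u_{tt}+\Delta^2u+\rho A^\al u_t=0 \mbox{ on }\Omega\times(0,T),\qquad u|_{\pa\Omega}=f,\qquad \Delta u|_{\pa\Omega}=g.$$
If $f\neq0$, the damping acts on a function that does not vanish on the boundary. To define weak solutions, one must extend $A^\al$ to such functions, and then move it onto a test function.

The extension used in \cite{E}, \cite{AE} is given by a formula of Song and Vondra\v{c}ek, \cite{SV}. Let $p(t,x,y)$ be the kernel of $P_t=e^{-tA}$. For $\al\in(0,1)$, put
$$d\mu(t)=\frac{\al}{\Gamma(1-\al)}\,t^{-1-\al}\,dt,\qquad m(t,x)=1-\int_\Omega p(t,x,y)\,dy,$$
$$J(x,y)=\int_0^\infty p(t,x,y)\,d\mu(t),\qquad \kappa(x)=\int_0^\infty m(t,x)\,d\mu(t),$$
and define
\begin{equation}
\A u(x)=PV\int_\Omega\big(u(x)-u(y)\big)J(x,y)\,dy+\kappa(x)u(x).\label{def}
\end{equation}
The principal value is the limit, as $\ep\to0$, of the integrals over $\{y\in\Omega:|y-x|\geq\ep\}$.

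Our purpose is to give a short proof of the following result.

\begin{thm}\label{main}
Let $\Omega\subset\bR^N$ be a bounded Lipschitz domain, and let $\al\in(0,1/2)$. Suppose $u\in C^1(\Ob)$ and $w\in X^1$. Then

i) $\A u\in L^1(\Omega)$.

ii) For each $\tilde\ep>0$, the map $u\mapsto\delta^{2\al+\tilde\ep}\A u$ is continuous from $C^1(\Ob)$ to $C(\Ob)$.

iii) The two integrals below converge absolutely, and
\begin{equation}
\int_\Omega\A u(x)\,w(x)\,dx=\int_\Omega u(x)\,A^\al w(x)\,dx.\label{symm}
\end{equation}
\end{thm}

Avdonin and Edward (\cite{AE}, Theorem 1) proved these three assertions for $C^2$ domains, with $H^{3+N/2}(\Omega)$ in place of $C^1(\Ob)$ and $X^{3+N/2}$ in place of $X^1$. Their theorem is contained in Theorem \ref{main}, because $X^{3+N/2}\subset X^1$ and the Sobolev imbedding $H^{3+N/2}(\Omega)\subset C^1(\Ob)$ is continuous.

With a little more work, the method also reaches the exponents $\al\geq1/2$, which are not treated on general domains in \cite{AE}.

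\begin{prop}\label{all}
Let $\Omega\subset\bR^N$ be a bounded $C^2$ domain, and let $\al\in(0,1)$. Suppose $u\in C^2(\Ob)$ and $w\in X^{3+N/2}$. Then parts ii) and iii) of Theorem \ref{main} hold, with $C^2(\Ob)$ in place of $C^1(\Ob)$.
\end{prop}

Part i) cannot be extended in this way. Indeed, $\A1=\kappa$ is comparable to $\delta^{-2\al}$ on a $C^2$ domain, \cite{SV}, and so is not integrable when $\al\geq1/2$.

The next subsection relates our proof to earlier work. Section 2.1 recalls the textbook facts we use and proves the cutoff estimate, and Section 2.2 deduces Theorem \ref{main}. Proposition \ref{all}, which plays no part in that proof, is proven in the appendix.

\subsection{Literature review}

Formula (\ref{symm}) was obtained for rectangles by Edward, \cite{E}, and for $C^2$ domains with $\al<1/2$ in \cite{AE}. A Neumann version on an interval appears in \cite{AE2}. Earlier, Abatangelo and Dupaigne proved a Green formula for (\ref{def}) on $C^{1,1}$ domains, for all $\al\in(0,1)$ and test functions in $A^{-\al}C_c^\infty(\Omega)$ (\cite{AD}, Lemma 4). Its boundary term vanishes when $u$ is bounded, so it is a close predecessor of (\ref{symm}). Their theory is built on sharp two-sided bounds for the heat kernel.

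The proof in \cite{AE} treats the two terms of (\ref{def}) separately, and imports three results:
\begin{itemize}
\item the continuity of $\kappa$ and its rate of growth at the boundary, from \cite{SV};
\item a pointwise bound on $J$, derived from heat kernel estimates, which is used to pass to the limit in the truncated integrals;
\item the representation $\A w=A^\al w$, from \cite{SV}, \cite{AD}.
\end{itemize}
We use none of these. A single inequality, which comes from the positivity and contractivity of $P_t$, bounds both terms of (\ref{def}) at once. After that, (\ref{symm}) follows from Fubini's Theorem and Parseval's equation, with no truncation. The inequality involves only a ball inside $\Omega$, which is why less regularity is needed.

Two of our ingredients are well known. One is Bochner's formula $A^\al=\int_0^\infty(I-P_t)\,d\mu(t)$, which underlies (\ref{def}); see for instance \cite{AD}, \cite{CI}. The other is the device of applying a Markov semigroup to a cutoff function, which is a standard way to estimate exit times from balls; see Schilling, \cite{S}, and the survey \cite{KS}. Our contribution is to observe that this device supplies all the kernel estimates that Theorem \ref{main} requires.

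Finally, \cite{AE} also states well-posedness and controllability results for the plate. We neither use nor reprove them.

\section{Cutoff estimate and symmetry formula}

\subsection{Cutoff estimate}

We use two sets of standard facts.

\medskip
\noindent{\bf F1} (\cite{Gr}, Chapter 7). On any domain, the kernel $p$ is continuous for $t>0$, and
$$p(t,x,y)\geq0,\qquad \int_\Omega p(t,x,y)\,dy\leq1 .$$
For $v\in L^2(\Omega)$, the function $P_tv(x)=\int_\Omega p(t,x,y)v(y)\,dy$ is continuous on $(0,\infty)\times\Omega$.

\medskip
\noindent{\bf F2}. On a bounded Lipschitz domain, the layer $\{\delta<s\}$ has volume $O(s)$, so $\delta^{-\beta}\in L^1(\Omega)$ for $\beta<1$. Also, Hardy's inequality gives $w/\delta\in L^2(\Omega)$ for $w\in H^1_0(\Omega)$ (\cite{Gv}, Section 1.4.4).

\medskip
Fix $x\in\Omega$, set $r=\delta(x)/2$, and define
$$\eta(y)=\Big(1-\frac{|y-x|^2}{r^2}\Big)_+^3 .$$
Then $\eta\in C^2_c(\Omega)$, $0\leq\eta\leq1$, $\eta(x)=1$, and
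\begin{equation}
1-\eta(y)\geq\min\Big(1,\frac{|y-x|^2}{r^2}\Big).\label{eta}
\end{equation}

\begin{lemma}\label{cut}
For all $t>0$,
$$m(t,x)+\int_\Omega\big(1-\eta(y)\big)p(t,x,y)\,dy\;=\;1-P_t\eta(x)\;\leq\;\min\Big(1,\frac{24Nt}{\delta(x)^2}\Big).$$
\end{lemma}

\noindent Proof: The equality is the definition of $m$, and the bound by $1$ holds because $P_t\eta\geq0$. With $s=|y-x|^2/r^2\leq1$, we compute
$$\Delta\eta=r^{-2}\big(24s(1-s)-6N(1-s)^2\big),$$
so $|\Delta\eta|\leq6N/r^2=24N/\delta(x)^2$. Since $\eta$ is in the domain of $A$,
$$\eta-P_t\eta=-\int_0^tP_\tau\Delta\eta\,d\tau .$$
By {\bf F1}, $P_\tau$ does not increase the supremum norm. Hence
\begin{equation}
|\eta-P_t\eta|\leq t\,\|\Delta\eta\|_\infty\label{gen}
\end{equation}
almost everywhere in $\Omega$, and then everywhere by continuity. Now evaluate at $x$. $\Box$

\subsection{Proof of Theorem \ref{main}}

Let $M=2\|u\|_\infty+\mathrm{diam}(\Omega)\|\nabla u\|_\infty$, and let $x,r,\eta$ be as above. If $|y-x|<r$, the segment from $x$ to $y$ lies in $\Omega$, so $|u(x)-u(y)|\leq M|y-x|/r$. For all other $y\in\Omega$ we have $|u(x)-u(y)|\leq M$. Thus by (\ref{eta}),
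$$|u(x)-u(y)|\leq M\sqrt{1-\eta(y)},\qquad y\in\Omega.$$
Abbreviate $p=p(t,x,y)$ and $m=m(t,x)$. These are non-negative, and $m+\int_\Omega p\,dy=1$. So the Cauchy--Schwarz inequality and Lemma \ref{cut} give
\begin{align}
|u(x)|\,m+\int_\Omega|u(x)-u(y)|\,p\,dy
&\leq M\Big(m+\int_\Omega\sqrt{1-\eta}\;p\,dy\Big)\nonumber\\
&\leq M\Big(m+\int_\Omega(1-\eta)\,p\,dy\Big)^{1/2}\nonumber\\
&\leq M\min\Big(1,\frac{\sqrt{24Nt}}{\delta(x)}\Big).\label{key}
\end{align}
By the substitution $t=\delta(x)^2s$, the integral of the last expression against $d\mu(t)$ equals $C_0M\delta(x)^{-2\al}$. Here
$$C_0=\int_0^\infty\min\big(1,\sqrt{24Ns}\big)\,d\mu(s),$$
which is finite because $0<\al<1/2$.

It follows that both terms of (\ref{def}) converge absolutely, so the principal value is an ordinary integral and Fubini's Theorem applies. Without the absolute values, the left side of (\ref{key}) is $u(x)-P_tu(x)$. Therefore, for every $x\in\Omega$,
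\begin{equation}
\A u(x)=\int_0^\infty\big(u(x)-P_tu(x)\big)\,d\mu(t),\label{rep}
\end{equation}
and
\begin{equation}
|\A u(x)|\leq\int_0^\infty|u(x)-P_tu(x)|\,d\mu(t)\leq C_0M\,\delta(x)^{-2\al}.\label{bd}
\end{equation}

\medskip
\noindent{\bf Part i).} This is immediate from (\ref{bd}) and {\bf F2}.

\medskip
\noindent{\bf Part ii).} The integrand in (\ref{rep}) is continuous in $x$. For $x$ in a compact subset of $\Omega$, (\ref{key}) bounds it by a fixed $\mu$-integrable function of $t$. So $\A u\in C(\Omega)$ by Dominated Convergence. By (\ref{bd}),
$$|\delta^{2\al+\tilde\ep}\A u|\leq C_0M\,\delta^{\tilde\ep}.$$
Hence $\delta^{2\al+\tilde\ep}\A u$ extends continuously by zero to $\pa\Omega$, and its supremum is at most a constant times $\|u\|_{C^1(\Ob)}$. The map is linear, so it is continuous.

\medskip
\noindent{\bf Part iii).} Since $2\al<1$, we have $A^\al w\in L^2(\Omega)$, and $\delta^{-2\al}w\in L^1(\Omega)$ by {\bf F2}. By (\ref{bd}), the function $(u-P_tu)w$ is then integrable for $d\mu(t)\,dx$. Let $\om_n$ be the eigenvalues of $A$, and let $u_n,w_n$ be the coefficients of $u,w$ in a corresponding real orthonormal basis of eigenfunctions. An integration by parts gives $\int_0^\infty(1-e^{-t\om})\,d\mu(t)=\om^\al$ for $\om>0$. By (\ref{rep}), Fubini's Theorem and Parseval's equation,
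\begin{align*}
\int_\Omega\A u\;w\,dx&=\int_0^\infty\int_\Omega(u-P_tu)\,w\,dx\,d\mu(t)\\
&=\int_0^\infty\sum_n(1-e^{-t\om_n})u_nw_n\,d\mu(t)
=\sum_n\om_n^\al u_nw_n=\int_\Omega u\,A^\al w\,dx .
\end{align*}
The sum and the integral may be exchanged because $\sum_n\om_n^\al|u_nw_n|\leq\|u\|_{L^2}\|A^\al w\|_{L^2}$. This completes the proof of Theorem \ref{main}. $\Box$

\section{Appendix}

Here we use two further standard facts. First, by the maximum principle,
$$p(t,x,y)\leq G(t,x,y):=(4\pi t)^{-N/2}e^{-|x-y|^2/(4t)}.$$
Second, on a bounded $C^2$ domain, if $w\in H^1_0(\Omega)$ and $\Delta w\in L^\infty(\Omega)$, then $w\in W^{2,q}(\Omega)$ for all $q<\infty$, and hence $w\in C^1(\Ob)$ (\cite{GT}, Theorem 9.15).

\medskip
\noindent{\bf Proof of Proposition \ref{all}}: Let $x,r,\eta$ be as in Section 2.1. Inequality (\ref{gen}) holds, with the same proof, for $\eta u\in C^2_c(\Omega)$. Writing $u=\eta u+(1-\eta)u$, we get
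$$|u(x)-P_tu(x)|\leq t\,\|\Delta(\eta u)\|_\infty+\|u\|_\infty\int_\Omega(1-\eta)\,p\,dy .$$
The left side is also at most $2\|u\|_\infty$. Using $|\nabla\eta|\leq6/r$, $|\Delta\eta|\leq6N/r^2$, $r\leq\mathrm{diam}(\Omega)$ and Lemma \ref{cut}, we obtain
\begin{equation}
|u(x)-P_tu(x)|\leq C\|u\|_{C^2(\Ob)}\min\big(1,t/\delta(x)^2\big),\label{key2}
\end{equation}
with $C$ depending only on $\Omega$. For every $\al\in(0,1)$, the $\mu$-integral of this minimum is a finite constant times $\delta(x)^{-2\al}$.

Next we check that (\ref{rep}) still holds. Let $B$ be the ball with center $x$ and radius $\ep<r$, and set
$$R_\ep(t)=\int_B\big(u(x)-u(y)\big)\,p\,dy .$$
Outside $B$ we have $1-\eta\geq\ep^2/r^2$, so Lemma \ref{cut} justifies the use of Fubini's Theorem in
\begin{equation}
\int_{\Omega\setminus B}\big(u(x)-u(y)\big)J(x,y)\,dy+\kappa(x)u(x)=\int_0^\infty\big(u(x)-P_tu(x)-R_\ep(t)\big)\,d\mu(t).\label{trunc}
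\end{equation}
Since $G$ is radial about $x$, has total mass $1$, and dominates $p$,
$$\Big|\int_B(y-x)\,p\,dy\Big|=\Big|\int_B(y-x)(G-p)\,dy\Big|\leq r\int_\Omega(G-p)\,dy\leq r\,m .$$
By Taylor's Theorem and (\ref{eta}), it follows that
$$|R_\ep(t)|\leq C'\Big(m+\int_\Omega(1-\eta)\,p\,dy\Big),$$
with $C'$ independent of $\ep$ and $t$. The right side is $\mu$-integrable by Lemma \ref{cut}, and $R_\ep(t)\to0$ as $\ep\to0$ for each $t$. Dominated Convergence in (\ref{trunc}) shows that the principal value exists and that (\ref{rep}) holds.

Parts ii) and iii) now follow as in Section 2.2, with (\ref{key2}) in place of (\ref{key}), once we know that $\delta^{-2\al}w\in L^1(\Omega)$. To see this, let $\sigma=1/2+N/4$. Then $h=(I+A)^\sigma Aw$ is in $L^2(\Omega)$, and
$$Aw=\frac1{\Gamma(\sigma)}\int_0^\infty t^{\sigma-1}e^{-t}P_th\,dt .$$
From $p\leq G$ we get $\|P_th\|_\infty\leq(8\pi t)^{-N/4}\|h\|_{L^2}$, so $Aw$ is bounded. Thus $w\in C^1(\Ob)$. Since $w$ vanishes on $\pa\Omega$, we have $|w|\leq\|\nabla w\|_\infty\,\delta$. Finally, $\delta^{1-2\al}\in L^1(\Omega)$ by {\bf F2}. $\Box$

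\begin{thebibliography}{99}

\bibitem{AD} N. Abatangelo and L. Dupaigne, ``Nonhomogeneous boundary conditions for the spectral fractional Laplacian'', Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 34 (2017), 439--467. Numbering as in arXiv:1509.06275.

\bibitem{AE} S. Avdonin and J. Edward, ``A symmetry formula for the spectral fractional Laplacian, and applications to boundary controllability for plate equation with structural damping'', arXiv:2606.01383 (2026).

\bibitem{AE2} S. Avdonin and J. Edward, ``Null-controllability for the beam equation with structural damping. Part 2: Integration by parts for fractional Laplacians and boundary control'', arXiv:2606.11433 (2026).

\bibitem{CI} P. Constantin and M. Ignatova, ``Remarks on the fractional Laplacian with Dirichlet boundary conditions and applications'', Int. Math. Res. Not. (2017), no. 6, 1653--1673.

\bibitem{E} J. Edward, ``An extension of the spectral fractional Laplacian to non-homogeneous boundary condition on rectangular domains, with application to well-posedness for plate equation with structural damping'', J. Math. Anal. Appl. 556 (2026), Paper No. 130073.

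\bibitem{GT} D. Gilbarg and N. S. Trudinger, {\em Elliptic Partial Differential Equations of Second Order}, second edition, Springer, Berlin, 1983.

\bibitem{Gr} A. Grigor'yan, {\em Heat Kernel and Analysis on Manifolds}, AMS/IP Studies in Advanced Mathematics 47, 2009.

\bibitem{Gv} P. Grisvard, {\em Elliptic Problems in Nonsmooth Domains}, Pitman, Boston, 1985.

\bibitem{KS} F. K\"uhn and R. L. Schilling, ``Maximal inequalities and some applications'', Probab. Surveys 20 (2023), 382--485.

\bibitem{S} R. L. Schilling, ``Growth and H\"older conditions for the sample paths of Feller processes'', Probab. Theory Relat. Fields 112 (1998), 565--611.

\bibitem{SV} R. Song and Z. Vondra\v{c}ek, ``Potential theory of subordinate killed Brownian motion in a domain'', Probab. Theory Relat. Fields 125 (2003), 578--592.

\end{thebibliography}
\end{document}
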